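# Short Proofs of the Convergence Rates for Tikhonov-Regularization on Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

We give short proofs of Neubauer's two rate theorems for Tikhonov-regularization of a bounded linear equation $Tx=y$ on a closed convex subset $C$ of a Hilbert space. The first gives the rate $O(\alpha^{1/2})$ under a projected source condition; if the constraint does not increase the least residual, it also gives $o(\alpha^{1/2})$ and a converse. The second gives $O(\alpha)$ under a tangential source condition, a nondegeneracy condition, and an angle condition on the normals of $C$.

## 1. INTRODUCTION

Let $T$ be a bounded linear operator between real Hilbert spaces $X$ and $Y$, and let $C\subset X$ be nonempty, closed, and convex. The problem

$$Tx=y,\qquad x\in C,$$

is in general ill-posed; an example is the recovery of a nonnegative function from an integral equation of the first kind. One therefore approximates its least-squares solution of minimal norm, $x_0$, which we assume to exist, by the minimizer $x_\alpha$ of $\|Tx-y\|^2+\alpha\|x\|^2$ on $C$.

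Neubauer [9] gave two main theorems on the speed of this approximation. Theorem 4.2 of [9] concerns the rate $o(\alpha^{1/2})$ (cf. also [4, Section 5.4], and [1] for related results). Its proof first establishes $x_\alpha\to x_0$ and then the convergence of $T(x_0-x_\alpha)/\alpha$. Each step extracts weakly convergent subsequences, identifies their limits, and proves convergence of the norms. The later converse results [7, Theorem 4.4] and [3, Theorem 12] for pointwise constraints also use weak limits.

Theorem 5.6 of [9] concerns the rate $O(\alpha)$ and has four cases. Its proof is omitted from [9] as too technical. According to the outline given there, the proof in the thesis [8] compares $x_\alpha$ with the regularized solution on a supporting hyperplane, by means of five lemmata, and applies the unconstrained theory on that hyperplane. We know [8] only through this outline.

Here both theorems are derived directly from the first-order optimality conditions, which are recalled in Section 2. Section 3 contains an elementary inequality from the unconstrained case. In Section 4 we compare two regularized solutions with each other. The resulting single inequality gives every part of the first theorem, without weak convergence and without a preliminary convergence theorem. The underlying device comes from the work of Crandall and Pazy [2] on nonlinear semigroups.

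In Section 5 we prove the second theorem by taking one inner product with the optimality condition. No auxiliary problem is needed. The proof gives an explicit constant and shows that some hypotheses of [9] can be dropped (Remark 5.3).

## 2. CONSTRAINED TIKHONOV-REGULARIZATION

Let $P_C$, $Q$, and $R$ be the metric projectors onto $C$, $\overline{\mathcal R(T)}$, and $\overline{T(C)}$, respectively, where $\mathcal R$ denotes the range. *We assume throughout that $Ry\in T(C)$.* The minimizers of $\|Tx-y\|$ on $C$ then form the nonempty closed convex set $\{x\in C: Tx=Ry\}$, and $x_0$ is its element of minimal norm. For $\alpha>0$, the element $x_\alpha$ exists and is unique by strong convexity. In [9] these elements are called $x_{0,C}$ and $x_{\alpha,C}$. All rates refer to $\alpha\to0$.

The inner normals to $C$ at $x\in C$ form the convex cone

$$K(x):=\{n\in X:(n,h-x)\ge0\text{ for all }h\in C\}.$$

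Adding two of the defining inequalities gives

$$(n-n',x-x')\le0\qquad\text{for } n\in K(x),\ n'\in K(x').\tag{2.1}$$

A point $x\in C$ minimizes a differentiable convex functional on $C$ exactly when the gradient at $x$ lies in $K(x)$. In particular, $x=P_Cz$ if and only if $x-z\in K(x)$, and by (2.1) the map $P_C$ is nonexpansive.

Put

$$r:=T^*(Tx_0-y)=T^*(Ry-Qy),\qquad u_\alpha:=\frac{T(x_0-x_\alpha)}{\alpha}\quad(\alpha>0).$$

Since $T^*$ is injective on $\overline{\mathcal R(T)}$, we have $r=0$ if and only if $Ry=Qy$. The optimality conditions for $x_0$ and $x_\alpha$ read

$$r\in K(x_0),\qquad n_\alpha:=x_\alpha-T^*u_\alpha+\frac r\alpha\in K(x_\alpha).\tag{2.2}$$

## 3. THE UNCONSTRAINED CASE

For $C=X$, the conditions $x_0\in\mathcal R(T^*)$ and $x_0\in\mathcal R(T^*T)$ are known to yield the rates $o(\alpha^{1/2})$ and $O(\alpha)$, respectively (cf., e.g., [4, 6]). We shall not use these results, but only the following reason for the second one. For $\alpha>0$ and $z,w\in X$ with $\|z\|>\|w\|$,

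$$\bigl(\alpha z+T^*T(z+w),\,z+w\bigr)\ge\alpha\|z\|\,(\|z\|-\|w\|)>0.\tag{3.1}$$

If $C=X$ and $x_0=T^*Tw$, then $z=(x_\alpha-x_0)/\alpha$ solves $\alpha z+T^*T(z+w)=0$, and therefore $\|z\|\le\|w\|$.

## 4. THE RATE $o(\alpha^{1/2})$ IN THE CONSTRAINED CASE

Let

$$U:=\{u\in\overline{\mathcal R(T)}:P_CT^*u=x_0\}.$$

Because $T^*=T^*Q$, the source condition $x_0\in\mathcal R(P_CT^*)$ is equivalent to $U\neq\emptyset$.

**LEMMA 4.1.** *Let $0\le\beta<\alpha$. If $\beta=0$, let $u_0$ be any element of $U$; if $\beta>0$, assume $Ry=Qy$. Then*

$$\frac2\alpha\|x_\alpha-x_\beta\|^2+\|u_\alpha-u_\beta\|^2\le\|u_\beta\|^2-\|u_\alpha\|^2.\tag{4.1}$$

*Proof.* The vector $x_\beta-T^*u_\beta+r/\alpha$ lies in $K(x_\beta)$: for $\beta=0$ it is a sum of two elements of $K(x_0)$, and for $\beta>0$ it equals $n_\beta$, since $r=0$. Apply (2.1) to this vector and $n_\alpha$. As $T(x_\alpha-x_\beta)=\beta u_\beta-\alpha u_\alpha$, we get

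$$\begin{aligned}2\|x_\alpha-x_\beta\|^2&\le2(u_\alpha-u_\beta,\ \beta u_\beta-\alpha u_\alpha)\\&=(\alpha-\beta)\bigl(\|u_\beta\|^2-\|u_\alpha\|^2\bigr)-(\alpha+\beta)\|u_\alpha-u_\beta\|^2.\end{aligned}$$

Divide by $\alpha-\beta$ and use $\alpha-\beta\le\alpha\le\alpha+\beta$. ∎

The case $\beta=0$ is a rearrangement of [9, (4.5)]. It is the case $\beta>0$, used as in [2] to verify the Cauchy criterion, that shortens the proof of the next theorem.

**THEOREM 4.2** ([9, Theorem 4.2 and (4.9)]).

(a) *If $x_0\in\mathcal R(P_CT^*)$, then $\|x_\alpha-x_0\|=O(\alpha^{1/2})$ and $\|T(x_\alpha-x_0)\|=O(\alpha)$. If moreover $Ry=Qy$, then $\|x_\alpha-x_0\|=o(\alpha^{1/2})$, the set $U$ has a unique element $\bar u$ of minimal norm, and $u_\alpha\to\bar u$.*

(b) *If $Ry=Qy$ and $\|T(x_\alpha-x_0)\|=O(\alpha)$, then $x_0\in\mathcal R(P_CT^*)$.*

*Proof.* For $u_0\in U$, inequality (4.1) with $\beta=0$ gives $\|x_\alpha-x_0\|\le\alpha^{1/2}\|u_0\|$ and $\|u_\alpha\|\le\|u_0\|$. This is the first assertion of (a). For the rest of (a), as well as for (b), we may therefore assume that $r=0$ and that $u_\alpha$ stays bounded as $\alpha\to0$.

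By (4.1), $\|u_\alpha\|$ is monotone in $\alpha$, so it has a finite limit as $\alpha\to0$. By (4.1) again, $u_\alpha$ satisfies the Cauchy criterion. Let $\bar u\in\overline{\mathcal R(T)}$ be its limit. Then (2.2) gives

$$x_\alpha=P_CT^*u_\alpha\to\bar x:=P_CT^*\bar u,\qquad T\bar x=\lim_{\alpha\to0}\,(Tx_0-\alpha u_\alpha)=Tx_0.$$

Hence $(x_0,T^*\bar u)=(\bar x,T^*\bar u)$, and $\|x_0\|\le\|\bar x\|$ by the definition of $x_0$. So $x_0\in C$ is at least as close to $T^*\bar u$ as the projection $\bar x$, which forces $x_0=\bar x$. Thus $\bar u\in U$, and (b) is proved.

Now (4.1) with $\beta=0$ and $u_0=\bar u$ gives

$$\frac2\alpha\|x_\alpha-x_0\|^2\le\|\bar u\|^2-\|u_\alpha\|^2\to0.$$

For arbitrary $u_0\in U$, it gives in the limit $\|\bar u-u_0\|^2\le\|u_0\|^2-\|\bar u\|^2$. So $\bar u$ is the unique element of minimal norm in $U$. ∎

## 5. THE RATE $O(\alpha)$ IN THE CONSTRAINED CASE

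In this section we assume one of the following nondegeneracy conditions:

(A) $Ry\ne Qy$;

(B) $Ry=Qy$, $x_0\in\mathcal R(P_CT^*)$, and $x_0\ne T^*\bar u$.

Let $S(x)$ be the set of unit vectors in $K(x)$; it is empty unless $x\in\partial C$. Following [9], we define $f_0\in S(x_0)$ by

$$f_0:=\frac r{\|r\|}\quad\text{in case (A)},\qquad f_0:=\frac{x_0-T^*\bar u}{\|x_0-T^*\bar u\|}\quad\text{in case (B)}.\tag{5.1}$$

The *angle condition* requires that there be $c\in(0,1]$ and $\varepsilon>0$ such that

$$(f-f_0,\,x_0-x)\ge c\,\|f-f_0\|\,\|x_0-x\|\tag{5.2}$$

whenever $x\in C$, $f\in S(x)$, $\|x-x_0\|<\varepsilon$, and $\|f-f_0\|<\varepsilon$. A stronger variant requires, for the same $x$ and $f$,

$$(f,\,x_0-x)\ge c\,\|f-f_0\|\,\|x_0-x\|.\tag{5.3}$$

Both left-hand sides are nonnegative, and (5.3) implies (5.2) because $(f_0,x-x_0)\ge0$.

Conditions (5.2) and (5.3) of [9] impose these inequalities along all sequences of pairs $(x,f)\to(x_0,f_0)$ with $x\ne x_0$ and $f_0\ne f\in S(x)$. They imply the versions above, since counterexamples for $c=\varepsilon=1/k$, $k\in\mathbb N$, would form such a sequence for which no constant works.

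The following sufficient condition is [9, Lemma 5.5]. We prove it because the statement of [9, Theorem 5.6] refers to it; the proof of the rate does not use it.

**LEMMA 5.1.** *Suppose that, in an open ball $B$ around $x_0$, the boundary $\partial C$ is a level set of a twice continuously Fréchet-differentiable functional $F$. If $F''(x_0)(h,h)\ge\kappa\|h\|^2$ for some $\kappa>0$ and all $h\in X$, then (5.3) holds.*

*Proof.* Shrink $B$ so that $F''\ge\kappa/2$ and $\|F''\|\le M$ on $B$. Let $x_0\ne x\in B\cap C$ and $f\in S(x)$, and put $g:=-\nabla F(x)$, $g_0:=-\nabla F(x_0)$, $d:=\|x-x_0\|$. Since $F(x)=F(x_0)$, Taylor's formula yields

$$(g,x_0-x)\ge\kappa d^2/4,\qquad(g_0,x-x_0)\ge\kappa d^2/4.$$

In particular $g,g_0\ne0$. The point $x$ minimizes $(f,\cdot)$ on the level set, so $f=\pm g/\|g\|$ by the Lagrange multiplier rule. The sign is positive because $(f,x_0-x)\ge0$. Likewise $f_0=g_0/\|g_0\|$. Therefore

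$$\|f-f_0\|\,d\le\frac{2\|g-g_0\|\,d}{\|g\|}\le\frac{2Md^2}{\|g\|}\le\frac{8M}{\kappa}\,(f,x_0-x).\qquad∎$$

Let $\tilde P$ be the orthogonal projector onto $\{f_0\}^\perp$. The tangential source condition $\tilde Px_0\in\mathcal R(\tilde PT^*T\tilde P)$ of [9] means that

$$x_0=T^*Tw+\mu f_0,\qquad(w,f_0)=0,\tag{5.4}$$

for some $w\in X$ and $\mu\in\mathbb R$.

**THEOREM 5.2.** *Assume* (A) *or* (B)*, the angle condition (5.2), and the source condition (5.4). Then $\|x_\alpha-x_0\|=O(\alpha)$. More precisely,*

$$\limsup_{\alpha\to0}\frac{\|x_\alpha-x_0\|}{\alpha}\le\frac{\|w\|}{c}.$$

*Proof.* Put $m_\alpha:=\mu+\|r\|/\alpha$. In both cases $r=\|r\|f_0$, so (2.2) and (5.4) give

$$n_\alpha-m_\alpha f_0=x_\alpha-x_0+T^*(Tw-u_\alpha).\tag{5.5}$$

We first show that

$$x_\alpha\to x_0,\qquad m_\alpha>0\ \text{ for small }\alpha,\qquad n_\alpha/m_\alpha\to f_0.\tag{5.6}$$

In case (A) we have $f_0\in\mathcal R(T^*)$, hence $x_0\in\mathcal R(T^*)$ by (5.4). Since $P_Cx_0=x_0$, Theorem 4.2(a) applies. Thus $x_\alpha\to x_0$ and the right-hand side of (5.5) is bounded, while $m_\alpha\to\infty$. This gives (5.6).

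In case (B), put $\gamma:=\|x_0-T^*\bar u\|>0$ and $v:=\bar u-Tw\in\overline{\mathcal R(T)}$. Then $T^*v=(\mu-\gamma)f_0$, so $(Tw,v)=0$. For small $|t|$, the vector $x_0-T^*(\bar u+tv)$ is a positive multiple of $f_0$, so $\bar u+tv\in U$. The minimality of $\bar u$ now gives $(\bar u,v)=0$. Hence $v=0$, that is, $Tw=\bar u$ and $m_\alpha=\mu=\gamma$. By Theorem 4.2(a), $x_\alpha\to x_0$ and the right-hand side of (5.5) tends to $0$. This again gives (5.6).

For small $\alpha$ we can therefore define

$$f_\alpha:=\frac{n_\alpha}{\|n_\alpha\|}\in S(x_\alpha),\qquad\theta_\alpha:=\min\Bigl\{1,\frac{m_\alpha}{\|n_\alpha\|}\Bigr\}>0,$$

and we have $f_\alpha\to f_0$ and $\theta_\alpha\to1$. Fix $\alpha$ so small that (5.2) applies to $x_\alpha$ and $f_\alpha$, and put $z:=(x_\alpha-x_0)/\alpha$.

Suppose that $\|z\|>\|w\|$. The right-hand side of (5.5) equals $\alpha z+T^*T(z+w)$, so (3.1) yields $(n_\alpha-m_\alpha f_0,\,z+w)>0$. Dividing by $\|n_\alpha\|$ and using $(f_0,w)=0$, we obtain

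$$(f_\alpha,-z)+\frac{m_\alpha}{\|n_\alpha\|}\,(f_0,z)<(f_\alpha-f_0,\,w).$$

Both inner products on the left are nonnegative, since $f_\alpha\in K(x_\alpha)$ and $f_0\in K(x_0)$. With (5.2) it follows that

$$\theta_\alpha c\,\|f_\alpha-f_0\|\,\|z\|\le\theta_\alpha\,(f_\alpha-f_0,-z)<\|f_\alpha-f_0\|\,\|w\|.$$

The strict inequality excludes $f_\alpha=f_0$, so $\|z\|\le\|w\|/(\theta_\alpha c)$. The same bound holds if $\|z\|\le\|w\|$, because $\theta_\alpha c\le1$. Letting $\alpha\to0$ completes the proof. ∎

*Remark 5.3.* Theorem 5.6 of [9] asserts the rate $O(\alpha)$ under (5.4) and any one of the following sets of hypotheses, where $T^\dagger$ is the Moore–Penrose inverse and $N(T)$ the null space of $T$:

(i) (A), $x_0\in N(T)^\perp$, $Qy\in\mathcal R(T)$, and (5.2);

(ii) $Ry=Qy$, $x_0\in\mathcal R(P_CT^*)$, $x_0\ne T^\dagger y$, and (5.2);

(iii) (B), $x_0=T^\dagger y$, $f_0\in\mathcal R(T^*T)$, and (5.2);

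(iv) (B), $x_0=T^\dagger y$, $f_0\notin\mathcal R(T^*T)$, and (5.3).

Case (ii) also falls under (B), since $Tx_0=Qy$ and $x_0=T^*\bar u\in N(T)^\perp$ would give $x_0=T^\dagger y$. Hence Theorem 5.2 contains all four cases. It shows in addition that $x_0\in N(T)^\perp$ and $Qy\in\mathcal R(T)$ need not be assumed in (i), and that (5.2) suffices in (iv).

*Remark 5.4.* In case (B) the proof shows that $\bar u\in\mathcal R(T)$. Range conditions of this kind also occur in the duality approach to higher-order rates for general convex penalties (cf. [5] and the references there). The sufficient criterion [5, Lemma 5.3], however, requires the penalty to be twice differentiable at the solution. This fails for the sum of $\|x\|^2$ and the indicator function of $C$ at a point of $\partial C$.
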